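\documentclass[titlepage,11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Days with at most two events determine a log-Gaussian Cox time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article shows that a log-Gaussian Cox process on a compact temporal or spatial region, with continuous but otherwise unknown mean and covariance, is determined by its conditional law given that it has at most two points. Any three consecutive values of the count will do, and no two values suffice. For uniformly bounded parameters, the conditional law retains a fixed fraction of the Hellinger distance. For time series of such processes with summable autocovariances, discarding all other days costs at most a constant factor of the Fisher information, whatever the length of the series. We construct estimators of periodic trend and seasonality from the retained days. They are root-$n$ asymptotically Normal when the autocovariances are summable and the same-day covariance satisfies an entropy condition. The main tool is a second-order form of Pr\'ekopa's theorem. As an application, log-Gaussian demand at a bike station that runs empty is identified by the first two check-outs of each day, provided the first two customers are always served.
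\end{abstract}

\section{Introduction}

Event data are often collected day by day, which produces a time series $X_1,\ldots,X_n$ whose terms are finite sets of times or locations. Gervini and Kopischke (2026) model such a series by Poisson processes with latent log-Gaussian intensities, and estimate its trend and seasonal components with a Poisson working likelihood. They prove consistency when the latent autocovariances tend to zero, and asymptotic normality when the days are independent. Their method is designed for low counts and needs no model for the latent covariance.

It does need complete records. In their application, $X_t$ is the set of check-out times at a station of the Divvy bike-sharing system, and the object of interest is demand. Check-outs equal demand only while bikes are available, and a station tends to run empty on days when the latent intensity is high. Keeping those days understates demand, and dropping them selects on the latent process. The size of either effect depends on the covariance function that the working likelihood was meant to avoid. Several questions follow. Can trend and seasonality be recovered from the quiet days alone, when the covariance is unknown? How quiet may those days be? Is the recovery stable, or is it an ill-posed extrapolation?

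The standard identification result does not answer these questions. M\o ller et al.\ (1998) showed that a log-Gaussian Cox process is determined by its intensity and pair correlation functions, and Gervini (2025) estimates autocorrelations from the same moments. These moments are averages over all counts, so they cannot be computed from a truncated record. Truncated Poisson log-normal distributions have long been fitted to a single count (Bulmer, 1974), but that model has only two parameters. Work on demand under stock-outs typically assumes Poisson arrivals with a nonrandom intensity (Vulcano et al., 2012; Letham et al., 2016; Wang et al., 2026). In duration analysis, Honor\'e (1993) identifies latent heterogeneity from two spells, but that heterogeneity is constant within a spell. We know of no earlier result that identifies an unrestricted latent covariance function from realizations with a bounded number of points.

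The aim of this paper is to prove that three consecutive counts, such as $0$, $1$ and $2$, are enough, and that the inverse problem is well posed when the parameters are bounded. The proof rests on a convexity property of the probability that the process is empty. Its first-order part is due to Pr\'ekopa (1973) and Brascamp and Lieb (1976), and we prove a second-order counterpart. The pattern of signs was suggested by the Hodge--Riemann relations for polytopes (McMullen, 1993; Timorin, 1999) and, in one variable, by total positivity (Karlin, 1968). Neither theory is used in the proof.

The results have three limitations. They depend on the log-Gaussian assumption and are false for general Cox processes. The constants deteriorate when the retained days are rare. Finally, we do not study computation, and we report no simulations or data analysis.

Section \ref{sec:back} fixes the notation. Section \ref{sec:model} describes the models and states the identification and information theorems. The estimators are defined in Section \ref{sec:est} and their asymptotic behavior is given in Section \ref{sec:asy}. Section \ref{sec:app} returns to bike demand. The proofs are in the Supplementary Material, which follows the references.

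\section{Background on log-Gaussian Cox processes\label{sec:back}}

Let $R$ be a nonempty compact subset of a Euclidean space, equal to the closure of its interior, with Lebesgue measure $|R|$. A parameter is a pair $\vartheta=(\ell,\gamma)$, where $\ell$ is a continuous function on $R$ and $\gamma$ is a continuous covariance function, possibly degenerate. Let $Y$ be a measurable zero-mean Gaussian process with covariance $\gamma$, and let
\[
\Lambda(u)=\exp\{\ell(u)+Y(u)-\gamma(u,u)/2\},
\]
so that $E\Lambda=e^{\ell}$. Given $\Lambda$, the process $X$ is Poisson with intensity $\Lambda$. We write $P_\vartheta$ for its law and $M=\#X$ for its count.

For a pair $h=(a,H)$ with $H$ symmetric, let $\|h\|^2=\int a^2+\iint H^2$, and let $\|h\|_\infty$ be the larger of the two sup norms. Norms without a subscript are always $L^2$ norms. The set of parameters with $\|\vartheta\|_\infty\le B$ is denoted by $\Theta_B$. The Hellinger distance $d_H$ is the $L^2$ distance between square roots of densities.

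For a tuple $x=(u_1,\ldots,u_m)$ write $|x|=m$ and $dx=du_1\cdots du_m/m!$. The density of $X$ with respect to $dx$ is
\begin{equation}
f_\vartheta(x)=E\Big\{\prod_{i=1}^m\Lambda(u_i)\exp\Big(-\int_R\Lambda\Big)\Big\}.\label{eq:dens}
\end{equation}
Put $h[x]=\sum_ia(u_i)+\sum_{i<k}H(u_i,u_k)$ and $H(u,x)=\sum_iH(u,u_i)$. Exponential tilting shifts the mean of a Gaussian process, which gives
\begin{equation}
f_\vartheta(x,x')=e^{\vartheta[x]}f_{\vartheta^x}(x'),\qquad \vartheta^x=(\ell+\gamma(\cdot,x),\gamma).\label{eq:palm}
\end{equation}
This is the description of the reduced Palm distributions found by Coeurjolly et al.\ (2017).

As shown in the Supplementary Material, the derivative of $f_\vartheta$ in the direction $h=(a,H)$ is $D_hf_\vartheta$, where
\begin{equation}
D_hf(x)=h[x]f(x)-\int\{a(u)+H(u,x)\}f(x,u)\,du+\frac12\iint H(u,v)f(x,u,v)\,du\,dv.\label{eq:D}
\end{equation}
This expression makes sense for every square-integrable $h$. If only a function $Z$ of $X$ is recorded, the Fisher information in the direction $h$ is
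\[
I_Z(h)=\var\big[E\{D_hf_\vartheta(X)/f_\vartheta(X)\mid Z\}\big].
\]

\section{Trend and seasonality models with incomplete records\label{sec:model}}

A log-Gaussian Cox time series $X=(X_1,\ldots,X_n)$ is a process of the above type on $n$ disjoint copies of $R$. Its parameters are the functions $\ell_t=\log E\Lambda_t$ and $\gamma_{ts}(u,v)=\cov\{Y_t(u),Y_s(v)\}$.

In the model of Gervini and Kopischke (2026) the $Y_t$s are stationary, so that $\gamma_{t,t+k}=\gamma_k$, and $\ell_t(u)$ is the sum of a periodic trend in $t$ and a seasonal spline in $u$. Collecting their trend coefficients $\eta$ and their seasonal coefficients $\theta_j^*$ in one vector $\alpha\in\mathbb R^q$, we can write
\begin{equation}
\ell_t(u)=\alpha^T\beta_t(u),\label{eq:model}
\end{equation}
where the $\beta_t$s are known continuous functions, periodic in $t$ with period $r$. Model (\ref{eq:model}) will be used for estimation. The results of this section require neither (\ref{eq:model}) nor stationarity.

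Throughout the paper, $S$ is a finite set of nonnegative integers that contains three consecutive ones. Day $t$ is retained if its count $M_t$ belongs to $S$. The record is
\begin{equation}
Z_t=X_t\ \text{ if }M_t\in S,\qquad Z_t=\ast\ \text{ otherwise},\label{eq:rec}
\end{equation}
where $\ast$ only indicates that the day was discarded. The first theorem concerns a single day, and does not even use the probability of discarding it. Let $P^S_\vartheta$ be the conditional law of $X$ given $M\in S$.

\begin{theorem}\label{thm:id}
There are positive constants $c$ and $C$, depending only on $B$, $|R|$ and $S$, such that
\[
c\,d_H(P_\vartheta,P_{\vartheta'})\le\|\vartheta-\vartheta'\|\le C\,d_H(P^S_\vartheta,P^S_{\vartheta'})
\]
for all $\vartheta,\vartheta'\in\Theta_B$. In particular, $P^S_\vartheta$ determines $\vartheta$ among all continuous parameters.
\end{theorem}

No modulus of continuity enters the constants. When $R$ has finitely many components and the parameters are constant on them, the theorem says that a multivariate Poisson log-normal distribution (Aitchison and Ho, 1989) is determined by the relative probabilities of the count vectors with sum at most two. There are exactly as many such ratios as there are parameters.

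Two counts are not enough. If $\Lambda$ is constant in $u$ and log-normal, the points are uniform given $M$. The law of $X$ given $M\in\{m,m'\}$ then depends only on $P(M=m')/P(M=m)$, and a homogeneous Poisson process matches this ratio.

The Gaussian assumption cannot be dropped either, for reasons familiar from capture--recapture studies (Link, 2003). In the same example let $|R|=1$ and let $\pi$ be the density of $\Lambda$. The functions $1$ and $y^me^{-y}$, $m\in S$, are bounded on $(0,\infty)$ and linearly independent on $[1,2]$. Hence there are functions $b_L$ on $[1,2]$, bounded uniformly in $L>0$, that give them the same integrals as the point mass $\delta_L$. For a fixed small $\epsilon$, the measure $\pi-\epsilon b_L+\epsilon\delta_L$ is a mixing distribution that leaves the law of (\ref{eq:rec}) unchanged, and its mean tends to infinity with $L$.

The idea behind Theorem \ref{thm:id} is easiest to describe when $S=\{0,1,2\}$ and the parameters are step functions. The retained days determine the ratios
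\begin{equation}
\rho_1(u)=f_\vartheta(u)/f_\vartheta(\emptyset),\qquad\rho_2(u,v)=f_\vartheta(u,v)/f_\vartheta(\emptyset).\label{eq:rho}
\end{equation}
By (\ref{eq:D}), a parameter reproduces given ratios $\rho_1^0$ and $\rho_2^0$ exactly when it is a critical point of
\[
\log f_\vartheta(\emptyset)+\int\ell\rho_1^0-\frac12\iint\gamma\rho_2^0 .
\]
For $\gamma=0$ this has the form of the Poisson working likelihood. For every $\gamma$ it is concave in $\ell$, by Pr\'ekopa's theorem. We show that its maximum over $\ell$ is strictly convex in $\gamma$, with a modulus that does not depend on the number of steps.

Pairs of retained days determine the dependence between days.

\begin{corollary}\label{cor:id}
For $n\ge2$, the conditional laws of $(X_t,X_s)$ given $M_t\in S$ and $M_s\in S$, for $t\ne s$, determine all the functions $\ell_t$ and $\gamma_{ts}$, and hence the law of the series.
\end{corollary}

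The next theorem compares the complete series $X$ with the record $Z=(Z_1,\ldots,Z_n)$. A direction is now a family $h=(a_t,H_{ts})$ with $H_{st}(v,u)=H_{ts}(u,v)$, and $\|h\|^2=\sum_t\|a_t\|^2+\sum_{t,s}\|H_{ts}\|^2$.

\begin{theorem}\label{thm:info}
Suppose that $\|\ell_t\|_\infty\le B$ and $\sum_s\|\gamma_{ts}\|_\infty\le B$ for every $t$. There is $c>0$, depending only on $B$, $|R|$ and $S$, such that
\[
c\|h\|^2\le I_Z(h)\le I_X(h)\le e^{3B}\|h\|^2
\]
for every $n$ and every square-integrable direction $h$.
\end{theorem}

Thus, in every smooth submodel for trend, seasonality and autocovariance that satisfies these bounds, the information matrix of the record is at least a fixed multiple of that of the complete data. The multiple depends neither on $n$ nor on the submodel.

\section{Estimation from the retained days\label{sec:est}}

Consider model (\ref{eq:model}) with stationary $Y_t$s. We assume that $\alpha^T\beta_t\equiv0$ for all $t$ implies $\alpha=0$. The law of a single $Z_t$ depends on $\omega=(\alpha,\gamma)$, where $\gamma$ is the same-day covariance. Let $\mathcal W$ be the set of such pairs with $|\alpha|\le B$ and $\|\gamma\|_\infty\le B$. We regard it as a subset of the Hilbert space $\mathcal H$ of pairs $h=(\mathbf a,H)$, with $\mathbf a\in\mathbb R^q$ and $H$ symmetric and square integrable.

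Let $\mathcal X=\{x:|x|\in S\}$, and give the point $\ast$ unit mass. The density $p_{t,\omega}$ of $Z_t$ equals $f_{(\alpha^T\beta_t,\gamma)}$ on $\mathcal X$ and has its remaining mass at $\ast$. For simplicity, $n$ is a multiple of $2r$. Given a finite set $\mathcal N_n\subset\mathcal W$, the initial estimator maximizes a working likelihood that treats the days as independent:
\begin{equation}
\tilde\omega=(\tilde\alpha,\tilde\gamma)\in\arg\max_{\omega\in\mathcal N_n}\sum_{t=1}^n\log p_{t,\omega}(Z_t).\label{eq:pilot}
\end{equation}

To obtain a root-$n$ estimator we take one scoring step, with sample splitting as in Schick (1986). Let $\dot p_{t,\omega}h$ be the derivative of $p_{t,\omega}$ in the direction $h\in\mathcal H$. On $\mathcal X$ it is given by (\ref{eq:D}) with $a=\mathbf a^T\beta_t$, and its value at $\ast$ makes its integral zero. Define the information operator $\mathcal I_\omega$ by
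\[
\langle h,\mathcal I_\omega h'\rangle=\frac1r\sum_{t=1}^r\int\frac{(\dot p_{t,\omega}h)(\dot p_{t,\omega}h')}{p_{t,\omega}}.
\]
We show in the Supplementary Material that $\mathcal I_\omega$ has a bounded inverse, so this step needs no regularization. Let $e_1,\ldots,e_q\in\mathcal H$ be the coordinate directions of $\alpha$, and let $\psi_{t,\omega}$ be the vector with components $\dot p_{t,\omega}(\mathcal I_\omega^{-1}e_i)/p_{t,\omega}$.

Split the series into its first and second halves, and let $\tilde\omega^{(t)}$ be the estimator (\ref{eq:pilot}) computed from the half that does not contain $t$. With $\hat\psi_t=\psi_{t,\tilde\omega^{(t)}}(Z_t)$, define
\[
\hat\alpha=\frac1n\sum_{t=1}^n(\tilde\alpha^{(t)}+\hat\psi_t),\qquad\hat\Omega=\frac1n\sum_{|t-s|\le n^{1/4}}\hat\psi_t\hat\psi_s^T.
\]

\section{Asymptotics\label{sec:asy}}

The following assumptions will be used.

\begin{description}
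\item[A1] The series is log-Gaussian Cox, and the $Y_t$s are stationary with continuous autocovariance functions $\gamma_k$.
\item[A2] Model (\ref{eq:model}) holds with coefficient $\alpha_0$, the design is identifiable as in Section \ref{sec:est}, and $\omega_0=(\alpha_0,\gamma_0)\in\mathcal W$.
\item[A3] The observations are the $Z_t$s in (\ref{eq:rec}).
\item[A4] $\|\gamma_k\|_\infty\to0$ as $k\to\infty$.
\item[A5] $\sum_k\|\gamma_k\|_\infty<\infty$, and $\gamma_0$ belongs to a known class $\Gamma$ of continuous covariance functions bounded by $B$. The logarithm of the $\epsilon$-covering number of $\Gamma$ in $L^2$ is $O(\epsilon^{-\nu})$ for some $0<\nu<2$.
\item[A6] $\gamma_k=0$ for $k\ne0$, and $|\alpha_0|<B$. For each $H$ in a dense linear subspace of the symmetric kernels, $\gamma_0+sH\in\Gamma$ when $|s|$ is small.
\end{description}

When $R$ is an interval, the class $\Gamma$ in A5 can consist of the covariances in a H\"older ball of any order greater than one on the triangle $\{u\le v\}$. This allows a kink on the diagonal. The last condition in A6 then holds, with polynomial $H$, for an exponential covariance that lies strictly within the bounds. In any dimension, $\Gamma$ can consist of the covariances $g(|u-v|)$ with $g$ in a Lipschitz ball.

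\begin{theorem}\label{thm:cons}
Under assumptions A1--A3,
\[
\|\tilde\omega-\omega_0\|^2=O_P\Big(\min_{\omega\in\mathcal N_n}\|\omega-\omega_0\|^2+\frac{1+\log\#\mathcal N_n}{n}+\frac1n\sum_{|k|<n}\|\gamma_k\|_\infty\Big).
\]
In particular, if A4 holds and $\mathcal N_n$ consists of the first $n$ terms of a dense sequence in $\mathcal W$, then $\tilde\alpha\overset{P}{\longrightarrow}\alpha_0$ and $\|\tilde\gamma-\gamma_0\|\overset{P}{\longrightarrow}0$.
\end{theorem}

\begin{theorem}\label{thm:an}
Assume A1--A5, and let $\mathcal N_n$ be a smallest $n^{-1/(2+\nu)}$-net in $\{|\alpha|\le B\}\times\Gamma$. Let $\psi_t=\psi_{t,\omega_0}(Z_t)$. Then
\[
\sqrt n(\hat\alpha-\alpha_0)\overset{D}{\longrightarrow}N(0,\Omega),\qquad\Omega=\frac1r\sum_{t=1}^r\sum_{k\in\mathbb Z}E(\psi_t\psi_{t+k}^T),
\]
and $\hat\Omega\overset{P}{\longrightarrow}\Omega$. If A6 also holds, then $\Omega$ is the $\alpha$-block of $\mathcal I_{\omega_0}^{-1}$, and $\hat\alpha$ is efficient among regular estimators based on the $Z_t$s in the model with independent days and unknown $\gamma_0\in\Gamma$.
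\end{theorem}

The trend and the seasonal components are linear in $\alpha$, so Theorem \ref{thm:an} gives pointwise confidence intervals for them wherever the limiting variance is positive. These intervals allow for dependence between days.

\section{An application: bike demand at stations that run empty\label{sec:app}}

Let $R=[0,24]$, and let $X_t$ be the times at which customers want a bike on day $t$, whether or not they find one. Suppose that the station is stocked overnight so that the first $k$ customers of each day are always served. Later customers may be served or lost according to any mechanism, which may depend on returns, on relocations and on the latent intensity.

A day with fewer than $k$ check-outs is then completely observed, and a day has at least $k$ check-outs exactly when $M_t\ge k$. The trip data therefore provide the record (\ref{eq:rec}) with $S=\{0,\ldots,k-1\}$. For $k\ge3$ the preceding theorems apply under their stated assumptions, and it is not necessary to know when the station was empty.

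For identification of the daily parameters, two bikes are enough, because the first check-outs of busy days can also be used. Let $P^{(2)}_\vartheta$ be the law of the two earliest points of $X$, or of all its points if there are fewer than two.

\begin{theorem}\label{thm:two}
For $R=[0,24]$ there is a constant $C$, depending only on $B$, such that
\[
\|\vartheta-\vartheta'\|\le C\,d_H(P^{(2)}_\vartheta,P^{(2)}_{\vartheta'})\quad\text{for all }\vartheta,\vartheta'\in\Theta_B.
\]
\end{theorem}

The proof recovers $\gamma$ one column at a time, in the spirit of Gelfand and Levitan (1951). With $\ell$ unrestricted, one bike is not enough. The first point of $X$ has the same law as the first point of the Poisson process whose intensity is its hazard rate. When $\Lambda$ is random and constant in $u$, that rate is strictly below $E\Lambda$ for $u>0$.

\section*{References}

\begin{description}
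\item Aitchison, J., and Ho, C.H. (1989). The multivariate Poisson-log normal distribution. \emph{Biometrika} \textbf{76} 643--653.
\item Brascamp, H.J., and Lieb, E.H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis} \textbf{22} 366--389.
\item Bulmer, M.G. (1974). On fitting the Poisson lognormal distribution to species-abundance data. \emph{Biometrics} \textbf{30} 101--110.
\item Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probability Theory and Related Fields} \textbf{143} 1--40.
\item Coeurjolly, J.-F., M\o ller, J., and Waagepetersen, R. (2017). Palm distributions for log Gaussian Cox processes. \emph{Scandinavian Journal of Statistics} \textbf{44} 192--203.
\item Gelfand, I.M., and Levitan, B.M. (1951). On the determination of a differential equation from its spectral function. \emph{Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya} \textbf{15} 309--360.
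\item Gervini, D. (2025). Autocorrelation functions for point-process time series. \emph{Journal of Time Series Analysis}. arXiv:2504.08070.
\item Gervini, D., and Kopischke, S.A. (2026). Trend and seasonality estimation for point-process time series. arXiv:2605.21884.
\item Honor\'e, B.E. (1993). Identification results for duration models with multiple spells. \emph{Review of Economic Studies} \textbf{60} 241--246.
\item Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press, Stanford.
\item Last, G., and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press, Cambridge.
\item Letham, B., Letham, L.M., and Rudin, C. (2016). Bayesian inference of arrival rate and substitution behavior from sales transaction data with stockouts. \emph{Proceedings of KDD 2016}. arXiv:1502.04243.
\item Link, W.A. (2003). Nonidentifiability of population size from capture--recapture data with heterogeneous detection probabilities. \emph{Biometrics} \textbf{59} 1123--1130.
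\item McMullen, P. (1993). On simple polytopes. \emph{Inventiones Mathematicae} \textbf{113} 419--444.
\item M\o ller, J., Syversveen, A.R., and Waagepetersen, R.P. (1998). Log Gaussian Cox processes. \emph{Scandinavian Journal of Statistics} \textbf{25} 451--482.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis, Lecture Notes in Mathematics} \textbf{1206} 167--241. Springer, Berlin.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum} \textbf{34} 335--343.
\item Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Annals of Statistics} \textbf{14} 1139--1151.
\item Timorin, V.A. (1999). An analogue of the Hodge--Riemann relations for simple convex polytopes. \emph{Russian Mathematical Surveys} \textbf{54} 381--426.
\item van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press, Cambridge.
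\item Vulcano, G., van Ryzin, G., and Ratliff, R. (2012). Estimating primary demand for substitutable products from sales transaction data. \emph{Operations Research} \textbf{60} 313--334.
\item Wang, C., Jiang, H., and Chen, N. (2026). Demand estimation with unobserved stockout substitution: exact likelihood maximization. arXiv:2610.34547.
\end{description}

\newpage
\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

The positive constants $c$ and $C$ may change from line to line. They never depend on $n$, and outside Section S2 they do not depend on the partition introduced below. Norms of functions of tuples are taken over tuples of bounded length.

\subsection*{S1\quad Derivatives of the density}

Partition $R$ into cells $R_1,\ldots,R_N$ with measures $w_i>0$. A \emph{step parameter} has $\ell=\ell_i$ on $R_i$ and $\gamma=K_{ik}$ on $R_i\times R_k$, where $K\succeq0$. Put $z_i=\log w_i+\ell_i-K_{ii}/2$ and $L_i=w_i\Lambda_i=e^{z_i+Y_i}$, with $Y\sim N(0,K)$. Then
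\[
f_\vartheta(\emptyset)=V(z,K):=E\exp\Big(-\sum_iL_i\Big).
\]
The function $\exp(-\sum e^{z_i})$ has bounded derivatives of all orders. So $V$ is smooth in $z$ and along segments of covariance matrices, where it satisfies the heat equation. For $u\in R_i$ and $v\in R_k$,
\begin{equation}
\begin{gathered}
\partial_iV=-w_if_\vartheta(u),\qquad\partial_i\partial_kV=w_iw_kf_\vartheta(u,v)-\delta_{ik}w_if_\vartheta(u),\\
\frac{d}{ds}V(z,K+sH)=\frac12\sum_{i,k}H_{ik}\partial_i\partial_kV.
\end{gathered}\label{eq:heat}
\end{equation}
In the direction $(a,H)$ the velocity of $z_i$ is $a_i-H_{ii}/2$. This proves (\ref{eq:D}) for $x=\emptyset$. The case of general $x$ follows by differentiating $f_\vartheta(x)=e^{\vartheta[x]}f_{\vartheta^x}(\emptyset)$ and using (\ref{eq:palm}). The same identity and Jensen's inequality give, on $\Theta_B$ and for tuples of bounded length,
\begin{equation}
c\le f_\vartheta(x)\le C.\label{eq:bd}
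\end{equation}

A continuous parameter is approximated by step parameters by evaluating $\ell$ and $Y$ at one point of each cell and letting the mesh tend to zero. Then $\Lambda(u)$ converges in all moments, uniformly in $u$, so the densities converge pointwise and boundedly. Passing to the limit gives, for $h=\vartheta'-\vartheta$,
\begin{equation}
f_{\vartheta'}-f_\vartheta=\int_0^1D_hf_{\vartheta+sh}\,ds.\label{eq:ftc}
\end{equation}
Applied to subsegments, this identity justifies (\ref{eq:D}).

The operator $D_h$ does not depend on $\vartheta$. By H\"older's inequality,
\begin{equation}
\|D_h\phi\|\le C\|h\|\|\phi\|_\infty,\qquad\|D_h\phi\|_1\le C\|h\|\|\phi\|,\qquad\|D_h\phi\|_p\le C\|h\|_\infty\|\phi\|_p\label{eq:op}
\end{equation}
for $p=2,\infty$, where the norms of $\phi$ include tuples that are two points longer. With (\ref{eq:ftc}) we get
\begin{equation}
\|f_\vartheta-f_{\vartheta'}\|_p\le C\|\vartheta-\vartheta'\|_p,\qquad p=2,\infty.\label{eq:lip}
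\end{equation}

Finally, (\ref{eq:dens}) and (\ref{eq:D}) show that $D_hf_\vartheta(X)/f_\vartheta(X)=E(W_h\mid X)$, where
\[
W_h=h[X]-\int\{a(u)+H(u,X)\}\Lambda(u)\,du+\frac12\iint H(u,v)\Lambda(u)\Lambda(v)\,du\,dv.
\]
Given $\Lambda$, this is the compensated Poisson integral of $a$ plus half the double Wiener--It\^o integral of $H$. These integrals are centered and orthogonal, with second moments $\int a^2\Lambda$ and $2\iint H^2\Lambda\otimes\Lambda$ (Last and Penrose, 2017, ch.~12). Therefore, whatever the size of the region,
\begin{equation}
I_Z(h)\le I_X(h)\le EW_h^2\le e^{3B}\|h\|^2.\label{eq:up}
\end{equation}

\subsection*{S2\quad A second-order Pr\'ekopa inequality}

For a polynomial $P(\zeta)$ and a smooth positive function $F$, write $PF$ for $P(\partial)F$, and let $\Sigma_F=-\nabla^2\log F$. A polynomial $P$ of degree at most two is \emph{primitive} for $F$ at a point if $QPF=0$ there for every polynomial $Q$ of degree at most one.

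Fix $K\succeq0$ and regard $V$ as a function of $z$. Let
\[
T=K+\diag(1/L_i),\qquad E_*(\cdot)=E\{(\cdot)\,e^{-\sum L_i}\}/V.
\]

\begin{lemma}\label{lem:pre}
The following statements hold at every $z$.

(a) $\Sigma_V\succeq(E_*T)^{-1}\succ0$.

(b) If $P$ is primitive for $V$ and has quadratic part $\zeta^TH\zeta$, with $H$ symmetric, then for every symmetric matrix $J$,
\[
\frac{P^2V}{V}\ge2\tr(HJ)-\frac12E_*\tr(JTJT).
\]
\end{lemma}

\noindent\textbf{Proof.} Write $K=AA^T$, where $A$ is $N\times N$, and let
\[
F_N(z,\xi)=\exp\Big\{-\frac{|\xi|^2}2-\sum_ie^{z_i+(A\xi)_i}\Big\}.
\]
For $0\le k<N$, let $F_k$ be the function of $s=(z,\xi_1,\ldots,\xi_k)$ obtained by integrating out $\xi'=(\xi_{k+1},\ldots,\xi_N)$. Then $F_0=(2\pi)^{N/2}V$. Let $E_k$ denote expectation in $\xi'$ under the density $F_N/F_k$, so that $E_0=E_*$.

\emph{Step 1: the first-order inequality.} In the coordinates $(z+A\xi,\xi)$, the matrix $\Sigma_{F_N}$ is diagonal with entries $L_1,\ldots,L_N,1,\ldots,1$. In the original coordinates, let $T_k$ be the $s$-block of $\Sigma_{F_N}^{-1}$. It follows that $T_0=T$.

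For a density proportional to $e^{-\Phi}$ with $\nabla^2\Phi\succ0$, Brascamp and Lieb (1976, Theorem 4.1) proved that $\var(g)\le E\{\nabla g^T(\nabla^2\Phi)^{-1}\nabla g\}$. Taking $\Phi=-\log F_N$ as a function of $\xi'$ gives
\begin{equation}
\begin{split}
\Sigma_{F_k}=E_k\Phi_{ss}-\cov_k(\Phi_s)&\succeq E_k(\Phi_{ss}-\Phi_{s\xi'}\Phi_{\xi'\xi'}^{-1}\Phi_{\xi's})\\
&=E_k(T_k^{-1})\succeq(E_kT_k)^{-1}.
\end{split}\label{eq:BL}
\end{equation}
The case $k=0$ is part (a).

\emph{Step 2: growth.} Call a function of $s$ \emph{moderate} if it is bounded by $Ce^{C|s|}$. We claim that $\Sigma_{F_k}^{-1}$ is moderate, and that so is $PF_k/F_k$ for every polynomial $P$. This is clear for $k=N$. For $k<N$, by (\ref{eq:BL}) and differentiation under the integral sign, it suffices to show that $E_ke^{C|\xi'|}$ is moderate.

The density of $\xi'$ is proportional to $\exp(-|\xi'|^2/2-\sum_ie^{b_i+a_i^T\xi'})$, where the vectors $a_i$ are fixed and $b$ is linear in $s$. Its mode satisfies
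\[
\xi^*=-\sum_ia_ie^{b_i+a_i^T\xi^*}.
\]
Suppose that along some sequence $|\xi^*|/(1+|b|)\to\infty$ and $\xi^*/|\xi^*|\to v$. Take the inner product of the last equation with $v$. The left side tends to $+\infty$. On the right, the terms with $a_i^Tv\ge0$ contribute at most zero, and the others tend to zero. This contradiction shows that $|\xi^*|\le C(1+|b|)$.

The density is also the product of $e^{-|\xi'-\xi^*|^2/2}$ and a log-concave function that is maximal at $\xi^*$. The second factor is nonincreasing on rays from $\xi^*$, so $E_ke^{C|\xi'-\xi^*|}$ is at most its value under a standard Normal law centered at $\xi^*$. The claim follows.

\emph{Step 3: the inequality for $F_N$.} Fix $J$. Let $\phi_N=\frac12\tr(JTJT)F_N$, and let $\phi_k$ be its integral over $\xi'$. For a polynomial $P$ of degree at most two, let $H(P)$ be the $z$-block of the symmetric matrix of its quadratic part. We prove by downward induction on $k$ that, at every point,
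\begin{equation}
P^2F_k\ge2\tr\{H(P)J\}F_k-\phi_k\quad\text{whenever $P$ is primitive for $F_k$ there.}\label{eq:ind}
\end{equation}
The case $k=0$ is part (b).

In the coordinates $(z+A\xi,\xi)$, the function $F_N$ is a product of univariate factors $g$, each equal to $\exp(-e^y)$ or $\exp(-y^2/2)$. At a fixed point put $\kappa_j=(\log g)^{(j)}$. By the relations between moments and cumulants, the bilinear form $(P,Q)\mapsto PQg/g$ has monic orthogonal polynomials of degrees $0$, $1$ and $2$, with squares
\[
1,\qquad\kappa_2,\qquad2\kappa_2^2+\kappa_4-\kappa_3^2/\kappa_2.
\]
For both kinds of factor $\kappa_2<0$ and $\kappa_2\kappa_4=\kappa_3^2$, so the last square is $2\kappa_2^2$.

The products of these polynomials with total degree at most two are an orthogonal basis for the form $PQF_N/F_N$, and their squares are nonzero. The primitive polynomials are therefore spanned by the products of total degree two. Hence a primitive $P$ with quadratic part $\zeta^TG\zeta$ satisfies
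\[
P^2F_N/F_N=2\tr(G\Sigma G\Sigma),\qquad\Sigma=\Sigma_{F_N}.
\]
This identity is invariant under linear changes of coordinates, so it also holds in the original ones. Extend $J$ by zeros to a matrix $\bar J$ of the size of $G$. Expanding the squared Frobenius norm of $2\Sigma^{1/2}G\Sigma^{1/2}-\Sigma^{-1/2}\bar J\Sigma^{-1/2}$ gives
\[
2\tr(G\Sigma G\Sigma)\ge2\tr(G\bar J)-\tfrac12\tr(\bar J\Sigma^{-1}\bar J\Sigma^{-1})=2\tr\{H(P)J\}-\tfrac12\tr(JTJT).
\]
This is (\ref{eq:ind}) for $k=N$.

\emph{Step 4: integrating out one variable.} Assume (\ref{eq:ind}) for some $k\ge1$, and let $P$ be primitive for $F_{k-1}$ at $s$. Write $y=\xi_k$, let $\tau$ be the polynomial variable that corresponds to $\partial_y$, and put $\mathcal L_y(Q)=(QF_k)(s,y)$. If the coefficients of $Q$ depend on $y$, they are held fixed when $Q$ is applied, and $Q'$ denotes their derivative. Thus
\begin{equation}
\frac d{dy}\mathcal L_y(Q)=\mathcal L_y(\tau Q+Q').\label{eq:dy}
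\end{equation}

Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973), so $F(y)=F_k(s,y)$ is $e^{-y^2/2}$ times a log-concave function. In particular $F$ has Gaussian decay, and $F(y+t)\le F(y)e^{-t^2/2}$ when the step $t$ points away from the mode.

For every fixed $Q$ of degree at most one,
\begin{equation}
\int_{-\infty}^\infty\mathcal L_y(QP)\,dy=0.\label{eq:zero}
\end{equation}
This follows from primitivity when $Q$ does not involve $\tau$, and from (\ref{eq:dy}) when $Q=\tau$.

On polynomials of degree at most one, use the basis formed by $1$ and the components of $\zeta-\nabla\log F_k$. In this basis the form $\mathcal L_y(Q_1Q_2)$ has the block-diagonal matrix
\begin{equation}
F(y)\diag(1,-\Sigma_{F_k}),\label{eq:gram}
\end{equation}
which is nonsingular. So there is a unique polynomial $U=U_y$ of degree at most one, smooth in $y$, such that
\begin{equation}
\mathcal L_y(QU)=-\int_{-\infty}^y\mathcal L_t(QP)\,dt\quad\text{for all fixed $Q$ of degree at most one.}\label{eq:U}
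\end{equation}
By (\ref{eq:zero}), the right side also equals the integral over $(y,\infty)$. Using the tail that does not contain the mode, together with Step 2, we see that it is $F(y)$ times a moderate function. By (\ref{eq:gram}) and Step 2, the coefficients of $U$ are moderate.

Put $\tilde P=P+\tau U+U'$. Differentiating (\ref{eq:U}) gives $\mathcal L_y(Q\tilde P)=0$ for all $Q$ of degree at most one. So $\tilde P$ is primitive for $F_k$ at $(s,y)$, and clearly $H(\tilde P)=H(P)$. Solving the same equations for $U'$ shows that its coefficients are moderate.

Taking $Q=\tau$ in (\ref{eq:U}) gives $\mathcal L_y(\tau U)=-\mathcal L_y(P)$. Since $\mathcal L_y(\tilde P)=0$, we get $\mathcal L_y(U')=0$. Thus $U'$ has no component along the first basis element in (\ref{eq:gram}), and
\[
\mathcal L_y(U'^2)\le0.
\]
Expanding the square and using (\ref{eq:dy}),
\[
\mathcal L_y(\tilde P^2)=\mathcal L_y(P^2)+\mathcal L_y(U'^2)+\frac d{dy}\mathcal L_y(2PU+\tau U^2).
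\]
Each value of $\mathcal L_y$ here is $F(y)$ times a moderate function, so we may integrate, and the last term contributes zero. By the induction hypothesis,
\[
P^2F_{k-1}=\int\mathcal L_y(P^2)\,dy\ge\int\mathcal L_y(\tilde P^2)\,dy\ge2\tr\{H(P)J\}F_{k-1}-\phi_{k-1}.\qquad\blacksquare
\]

\subsection*{S3\quad Proof of Theorem \ref{thm:id} and Corollary \ref{cor:id}}

\begin{lemma}\label{lem:core}
For $\vartheta,\vartheta'\in\Theta_B$, the ratios (\ref{eq:rho}) satisfy
\begin{align}
\|\ell-\ell'\|&\le C(\|\rho_1-\rho_1'\|+\|\gamma-\gamma'\|),\label{eq:c1}\\
\|\gamma-\gamma'\|&\le C(\|\rho_1-\rho_1'\|+\|\rho_2-\rho_2'\|),\label{eq:c2}
\end{align}
where $C$ depends only on $B$ and on an upper bound for $|R|$.
\end{lemma}

\noindent\textbf{Proof.} By the approximation in Section S1, it suffices to treat step parameters on a common partition. We identify vectors and matrices with step functions, and put $\mathbf W=\diag(w_i)$.

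\emph{Curvature.} Since $\mathbf W^{1/2}K\mathbf W^{1/2}$ has trace at most $B|R|$, we have $T\preceq\diag(t_i/w_i)$ with $t_i=B|R|+1/\Lambda_i$. Moreover $E_*t_i^2\le Et_i^2/V\le C$. Lemma \ref{lem:pre}(a) then gives
\begin{equation}
\Sigma_V\succeq c\mathbf W.\label{eq:k1}
\end{equation}
In Lemma \ref{lem:pre}(b) take $J=\epsilon\mathbf WH\mathbf W$, so that $\tr(HJ)=\epsilon\|H\|^2$. The expression $\tr(JTJT)$ is increasing in $T\succeq0$, and hence
\[
E_*\tr(JTJT)\le\epsilon^2\sum_{i,k}w_iw_kH_{ik}^2E_*(t_it_k)\le C\epsilon^2\|H\|^2.
\]
Choosing $\epsilon$ small, every primitive $P$ with quadratic part $\zeta^TH\zeta$ satisfies
\begin{equation}
P^2V/V\ge c\|H\|^2.\label{eq:k2}
\end{equation}

\emph{A path.} By (\ref{eq:palm}),
\[
\log\rho_1(u)-\ell(u)=\log\frac{f_{\vartheta^u}(\emptyset)}{f_\vartheta(\emptyset)}=\log E_*\exp\Big\{-\int\Lambda\,(e^{\gamma(\cdot,u)}-1)\Big\}.
\]
Concavity of $\log V$ in $z$ bounds this above by $-\int\rho_1\gamma(\cdot,u)$. Jensen's inequality bounds it below by $-\int\rho_1(e^{\gamma(\cdot,u)}-1)$. So, for every $\ell$ and every $\gamma$ bounded by $B$,
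\begin{equation}
\|\ell-\log\rho_1\|_\infty\le e^B\int\rho_1.\label{eq:apriori}
\end{equation}

For fixed $K$, the map $\ell\mapsto\rho_1$ from $\mathbb R^N$ to $(0,\infty)^N$ has the invertible Jacobian $\mathbf W^{-1}\Sigma_V$. It is injective by strict concavity and proper by (\ref{eq:apriori}), so it is a diffeomorphism. Put $b=\rho_1'-\rho_1$ and $H=\gamma'-\gamma$. By the implicit function theorem there is a smooth path $(\ell_s,\gamma+sH)$, $0\le s\le1$, from $\vartheta$ to $\vartheta'$, along which the first ratio equals $\rho_1+sb$. By (\ref{eq:bd}) and (\ref{eq:apriori}), $\|\ell_s\|_\infty\le C$. All the preceding bounds therefore hold uniformly along the path.

\emph{Monotonicity.} Fix $s$, and split the velocity as $(\dot\ell_s,H)=(a_0,H)+(a_1,0)$, where $\rho_1$ has derivative zero in the first direction and derivative $b$ in the second. By (\ref{eq:bd}) and (\ref{eq:op}), the derivatives of $\rho_1$ and $\rho_2$ in any direction $h$ have norm at most $C\|h\|$. With (\ref{eq:k1}) this gives $\|a_1\|\le C\|b\|$ and $\|a_0\|\le C\|H\|$. Integration in $s$ proves (\ref{eq:c1}).

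Let $\dot z$ be the velocity of $z$ in the direction $(a_0,H)$, and put
\[
P(\zeta)=\tfrac12\zeta^TH\zeta+\dot z^T\zeta-c_0,
\]
with $c_0$ chosen so that $PV=0$ at the current point. By the heat equation in (\ref{eq:heat}), for every fixed polynomial $Q$ the derivative of $QV/V$ in this direction is $QPV/V$. Taking $Q=\zeta_i$ shows that $P$ is primitive, because $\rho_1$ has derivative zero.

Now take $Q=P$. By (\ref{eq:heat}), $PV/V$ equals $\frac12\iint H\rho_2$ plus an affine function of $\rho_1$. So the derivative of $\frac12\iint H\rho_2$ in the direction $(a_0,H)$ is $P^2V/V$, which is at least $c\|H\|^2$ by (\ref{eq:k2}). Adding the contribution of $(a_1,0)$,
\[
\frac d{ds}\iint H\rho_{2,s}\ge c\|H\|^2-C\|H\|\|b\|.
\]
Integration in $s$ and the Cauchy--Schwarz inequality prove (\ref{eq:c2}). $\blacksquare$

\medskip
Let $\mathcal A\subset R^m$ have positive measure, with $\mathcal A=\{\emptyset\}$ if $m=0$. Put $\mathcal A^+=\mathcal A\cup(\mathcal A\times R)\cup(\mathcal A\times R^2)$, and write $f=f_\vartheta$ and $f'=f_{\vartheta'}$. We claim that, for every $\sigma>0$,
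\begin{equation}
\|\vartheta-\vartheta'\|\le C\|f-\sigma f'\|_{L^2(\mathcal A^+)},\label{eq:loc}
\end{equation}
where $C$ depends only on $B$, $|R|$, $m$ and the measure of $\mathcal A$.

For $x\in\mathcal A$ the parameter $\vartheta^x$ lies in $\Theta_{(m+1)B}$. By (\ref{eq:palm}), its ratios (\ref{eq:rho}) are $f(x,y)/f(x)$ for $|y|=1,2$. Also
\[
\frac{f(x,y)}{f(x)}-\frac{f'(x,y)}{f'(x)}=\frac{(f-\sigma f')(x,y)}{f(x)}-\frac{f'(x,y)}{f'(x)}\,\frac{(f-\sigma f')(x)}{f(x)}.
\]
Let $(a,H)=\vartheta-\vartheta'$. Apply Lemma \ref{lem:core} to $\vartheta^x$ and $\vartheta'^x$, square, and integrate over $\mathcal A$. By (\ref{eq:bd}),
\[
\int_{\mathcal A}\{\|H\|^2+\|a+H(\cdot,x)\|^2\}\,dx\le C\|f-\sigma f'\|^2_{L^2(\mathcal A^+)}.
\]
Since $\int_{\mathcal A}\|H(\cdot,x)\|^2dx\le C\|H\|^2$, this proves (\ref{eq:loc}).

Suppose that $m,m+1,m+2\in S$. Take $\mathcal A=R^m$ and $\sigma=P_\vartheta(M\in S)/P_{\vartheta'}(M\in S)$. The conditional densities are bounded, so their $L^2$ distance is at most $C$ times their Hellinger distance. Thus (\ref{eq:loc}) gives the second inequality of Theorem \ref{thm:id}. For the first, differentiate the square root of the density along the segment from $\vartheta$ to $\vartheta'$. By (\ref{eq:up}), $d_H^2(P_\vartheta,P_{\vartheta'})\le e^{3B}\|\vartheta-\vartheta'\|^2/4$. Any two continuous parameters lie in a common $\Theta_B$, which gives the last statement.

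For Corollary \ref{cor:id}, apply (\ref{eq:loc}) on two copies of $R$, taking for $\mathcal A$ the tuples with $m$ points in each copy. Every tuple in $\mathcal A^+$ has both of its counts in $S$. $\blacksquare$

\medskip
We will also need the linearized form of (\ref{eq:loc}): for $\vartheta\in\Theta_B$ and every square-integrable $h$,
\begin{equation}
\|h\|\le C\|D_hf_\vartheta\|_{L^2(\mathcal A^+)}.\label{eq:lin}
\end{equation}
Suppose first that $a$ is continuous and $H=H_1-H_2$, where $H_1$ and $H_2$ are continuous covariances. Apply (\ref{eq:loc}) with $\sigma=1$ to $\vartheta+s(a,H_1)$ and $\vartheta+s(0,H_2)$, which lie in $\Theta_{B+1}$ for small $s>0$. Dividing by $s$ and letting $s\downarrow0$ gives (\ref{eq:lin}). Such directions are dense, so (\ref{eq:op}) extends the inequality to all $h$.

\subsection*{S4\quad Proof of Theorem \ref{thm:info}}

The upper bounds are (\ref{eq:up}). For the lower bound we use linear and bilinear statistics of the record, whose variances we bound first.

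\emph{Variance bounds.} Let $B_n=\max_t\sum_s\|\gamma_{ts}\|_\infty$. For step parameters write $(Y_1,\ldots,Y_n)=A\xi$, with $\xi$ standard Normal. For vectors $v=(v_1,\ldots,v_n)$,
\begin{equation}
|A^Tv|^2\le\sum_{t,s}\|\gamma_{ts}\|_\infty|v_t|_1|v_s|_1\le B_n\sum_t|v_t|_1^2.\label{eq:schur}
\end{equation}
The Gaussian Poincar\'e inequality states that $\|F-EF\|_{L^p}\le C_p\||\nabla_\xi F|\|_{L^p}$ (Pisier, 1986, Theorem 2.2). Let $F_{[t]}$ be the $\ell^1$ norm of the gradient of $F$ with respect to $Y_t$. Then
\begin{equation}
\|F-EF\|_{L^p}^2\le CB_n\sum_t\|F_{[t]}\|_{L^p}^2,\qquad p=2,4.\label{eq:poi}
\end{equation}
The moment bounds that we derive from (\ref{eq:poi}) extend to continuous parameters by the approximation in Section S1.

For $x\in\mathcal X$, let $g_t(x)=\prod_i\Lambda_t(u_i)e^{-\int\Lambda_t}$ be the conditional density of $X_t$ given $Y$. Put $f_t=Eg_t$ and $\bar g_t=g_t-f_t$. The gradient of $g_t(x)$ has $\ell^1$ norm at most $G_t(x)=(|x|+\int\Lambda_t)g_t(x)$, whose moments are uniformly bounded. So, for real numbers $b_t$,
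\begin{equation}
\Big\|\sum_tb_t\bar g_t(x)\Big\|_{L^4}^2\le CB_n\sum_tb_t^2.\label{eq:l4}
\end{equation}

For the rest of this section $B_n\le B$. If $F=\sum_{t,s}b_{ts}\bar g_t(x)\bar g_s(x')$, then
\[
F_{[t]}\le G_t(x)\Big|\sum_sb_{ts}\bar g_s(x')\Big|+G_t(x')\Big|\sum_sb_{st}\bar g_s(x)\Big|.
\]
By (\ref{eq:poi}), the Cauchy--Schwarz inequality and (\ref{eq:l4}),
\begin{equation}
\var\Big\{\sum_{t,s}b_{ts}\bar g_t(x)\bar g_s(x')\Big\}\le C\sum_{t,s}b_{ts}^2.\label{eq:q}
\end{equation}

Let $\mu_t$ be the restriction to $\mathcal X$ of the signed measure $\delta_{X_t}-f_t\,dx$. It is a function of $Z_t$. For square-integrable functions $\phi_t$ and $\phi_{ts}$ we claim that
\begin{equation}
\var\sum_t\mu_t(\phi_t)\le C\sum_t\|\phi_t\|^2,\qquad\var\sum_{t\ne s}(\mu_t\otimes\mu_s)(\phi_{ts})\le C\sum_{t\ne s}\|\phi_{ts}\|^2.\label{eq:var}
\end{equation}
Write $\mu_t=\varepsilon_t+\bar g_t\,dx$. Given $Y$, the $\varepsilon_t$s are independent and centered. In the first sum, the $\varepsilon$ part has variance at most $\sum_t\int\phi_t^2f_t$. The other part is bounded by integrating (\ref{eq:l4}) over $\mathcal X$, which has finite measure.

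The second sum has three kinds of terms. The terms $\varepsilon_t\otimes\varepsilon_s$ are orthogonal for distinct unordered pairs, and contribute at most $2\sum_{t\ne s}\iint\phi_{ts}^2E(g_t\otimes g_s)$. The terms $\bar g_t\otimes\bar g_s$ are bounded by integrating (\ref{eq:q}). The terms $\varepsilon_t\otimes\bar g_s$ add up to $\sum_t\varepsilon_t(\chi_t)$, where $\chi_t(x)=\sum_{s\ne t}\int\phi_{ts}(x,x')\bar g_s(x')\,dx'$. By (\ref{eq:l4}), the second moment of this sum is at most
\[
\sum_t\int E\{g_t(x)\chi_t(x)^2\}\,dx\le C\sum_t\int\|\chi_t(x)\|_{L^4}^2dx\le C\sum_{t\ne s}\|\phi_{ts}\|^2.
\]
The terms $\bar g_t\otimes\varepsilon_s$ are treated in the same way. This proves (\ref{eq:var}).

\emph{Information within days.} Every square-integrable function $U$ of $Z$ satisfies
\begin{equation}
\{E(UW_h)\}^2\le\var(U)\,I_Z(h).\label{eq:cr}
\end{equation}
Given $Y$ and the points on some set of days, the conditional mean of $W_h$ is the corresponding variable for the restriction of $h$ to those days. Let $h_t=(a_t,H_{tt})$ and $\dot f_t=D_{h_t}f_t$. For $U=\sum_t\mu_t(\dot f_t)$ we then have $E(UW_h)=\sum_t\|\dot f_t\|^2$, with norms over $\mathcal X$. By (\ref{eq:lin}), (\ref{eq:var}) and (\ref{eq:cr}),
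\begin{equation}
\sum_t\|h_t\|^2\le C\sum_t\|\dot f_t\|^2\le CI_Z(h).\label{eq:within}
\end{equation}

\emph{Information between days.} For $t\ne s$, let $f_{ts}$ be the density of $(X_t,X_s)$, and put $k_{ts}=f_{ts}-f_t\otimes f_s$. The product $f_t\otimes f_s$ is the density obtained by setting $\gamma_{ts}=0$, so (\ref{eq:lip}) gives
\begin{equation}
\|k_{ts}\|_\infty\le C\|\gamma_{ts}\|_\infty.\label{eq:kts}
\end{equation}
Split the restriction of $h$ to these two days as $h'+h''$, where $h'$ consists of $h_t$ and $h_s$, and $h''$ consists of $H_{ts}$ and $H_{st}$. By (\ref{eq:D}), $D_{h'}(f_t\otimes f_s)=\dot f_t\otimes f_s+f_t\otimes\dot f_s$. Define
\[
\phi_{ts}=D_{h'+h''}f_{ts}-\dot f_t\otimes f_s-f_t\otimes\dot f_s=D_{h''}f_{ts}+D_{h'}k_{ts}.
\]

For $U=\sum_{t\ne s}(\mu_t\otimes\mu_s)(\phi_{ts})$ we have $E(UW_h)=\sum_{t\ne s}\|\phi_{ts}\|^2$. By (\ref{eq:var}) and (\ref{eq:cr}), this sum is at most $CI_Z(h)$. Now apply (\ref{eq:lin}) on two copies of $R$, with $\mathcal A$ as in the proof of Corollary \ref{cor:id}. By (\ref{eq:op}) and (\ref{eq:kts}),
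\[
\|H_{ts}\|\le C\|D_{h''}f_{ts}\|\le C\|\phi_{ts}\|+C\|\gamma_{ts}\|_\infty(\|h_t\|+\|h_s\|).
\]
Square this inequality and sum over $t\ne s$. Since $\sum_s\|\gamma_{ts}\|_\infty^2\le B^2$, inequality (\ref{eq:within}) gives $\|h\|^2\le CI_Z(h)$. $\blacksquare$

\subsection*{S5\quad Proof of Theorem \ref{thm:cons}}

The densities $p_{t,\omega}$ are uniformly bounded above and away from zero. At $\ast$ this follows from (\ref{eq:bd}) applied to the count $1+\max S$. Put $\delta=\|\omega-\omega_0\|$ and $\phi_t=\log(p_{t,\omega}/p_{t,\omega_0})$. Then $|\phi_t|\le C$, and $\|\phi_t\|\le C\delta$ by (\ref{eq:lip}). For such densities the Kullback--Leibler divergence is comparable to the squared $L^2$ distance. So (\ref{eq:lip}), (\ref{eq:loc}) and the identifiability of the design give
\[
-C\delta^2\le\frac1n\sum_tE\phi_t(Z_t)\le-c\delta^2.
\]

For $i=1,\ldots,r$, let $\bar p_i$ be the average, over $t\equiv i\pmod r$, of the conditional densities of $Z_t$ given $Y$. Put $\Delta=\max_i\|\bar p_i-p_{i,\omega_0}\|$. By (\ref{eq:l4}),
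\begin{equation}
E\Delta^2\le\frac Cn\sum_{|k|<n}\|\gamma_k\|_\infty.\label{eq:Delta}
\end{equation}

Given $Y$, the $Z_t$s are independent. The conditional mean of $n^{-1}\sum_t\phi_t(Z_t)$ differs from its mean by at most $C\delta\Delta$, and its conditional variance is at most $C(\delta^2+\delta\Delta)/n$. Let $\epsilon=(y+\log\#\mathcal N_n)/n$, with $y>0$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-y}$ the deviation from the conditional mean is at most $C\{(\delta+\Delta)\sqrt\epsilon+\epsilon\}$ for all $\omega\in\mathcal N_n$. On that event,
\[
-C(\delta^2+\Delta^2+\epsilon)\le\frac1n\sum_t\phi_t(Z_t)\le-\frac c2\delta^2+C(\Delta^2+\epsilon).
\]
Apply the upper bound to $\tilde\omega$ and the lower bound to the point of $\mathcal N_n$ nearest to $\omega_0$. With (\ref{eq:Delta}), this proves the rate. Under the conditions of the second statement, each term in the rate tends to zero. $\blacksquare$

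\subsection*{S6\quad Proof of Theorem \ref{thm:an}}

By (\ref{eq:op}), (\ref{eq:lin}) and the identifiability of the design, $c\|h\|^2\le\langle h,\mathcal I_\omega h\rangle\le C\|h\|^2$ uniformly over $\mathcal W$. So $\mathcal I_\omega$ has a bounded inverse. By construction,
\begin{equation}
\int\psi_{t,\omega}\,p_{t,\omega}=0,\qquad\frac1r\sum_{t=1}^r\int\psi_{t,\omega}\,\dot p_{t,\omega}h=\mathbf a\quad\text{for }h=(\mathbf a,H).\label{eq:grad}
\end{equation}

\emph{Step 1: $\psi_{t,\omega}$ is uniformly bounded.} Let $h=(\mathbf a,H)=\mathcal I_\omega^{-1}e_i$, so that $\|h\|\le C$. By (\ref{eq:op}) it suffices to bound $H$ almost everywhere. For a symmetric Borel set $O\subset R^2$, put $h_O=(0,H1_O)$ and $H'=H-H1_O$. Since $\langle h_O,\mathcal I_\omega h\rangle=0$,
\[
c\|h_O\|^2\le|\langle h_O,\mathcal I_\omega(h-h_O)\rangle|.
\]
By (\ref{eq:D}), for any direction $(\mathbf b,G)$ the derivative of the density at $x\in\mathcal X$ is bounded by a constant times
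\[
\sum_{j<k}|G(u_j,u_k)|+\sum_j\|G(u_j,\cdot)\|_1+\|G\|_1+|\mathbf b|.
\]
At $\ast$ only the last two terms are needed. Multiply these bounds for $h_O$ and $h-h_O$, and integrate. The terms in which $H1_O$ and $H'$ are evaluated at the same pair vanish. By symmetry, the other terms give
\begin{equation}
\iint_OH^2\le C\iint_O|H(u,v)|\{1+\|H'(u,\cdot)\|_1\}\,du\,dv.\label{eq:O}
\end{equation}

First take $O=(R_0\times R)\cup(R\times R_0)$, for a Borel set $R_0\subset R$. Then $H'(u,\cdot)=0$ for $u\in R_0$, so the square of the factor in braces has integral at most $C|R_0|$ over $O$. The Cauchy--Schwarz inequality gives $\iint_OH^2\le C|R_0|$. Since $R_0$ is arbitrary, $\|H(u,\cdot)\|\le C$ for almost every $u$. Now (\ref{eq:O}) reads $\iint_OH^2\le C\iint_O|H|$ for every $O$. Taking $O=\{|H|>C\}$ shows that this set is null.

\emph{Step 2: continuity.} Let $\delta=\|\omega-\omega'\|$. By (\ref{eq:op}) and (\ref{eq:lip}),
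\begin{equation}
\|\dot p_{t,\omega}h-\dot p_{t,\omega'}h\|_1\le C\delta\|h\|,\qquad\|\dot p_{t,\omega}h-\dot p_{t,\omega'}h\|\le C\delta\|h\|_\infty.\label{eq:sec}
\end{equation}
Let $h'=\mathcal I_{\omega'}^{-1}e_i$, which is bounded by Step 1. The functions $\dot p_{t,\omega}h'/p_{t,\omega}$ and $\dot p_{t,\omega'}h'/p_{t,\omega'}$ are bounded and differ by at most $C\delta$ in $L^2$. With the first bound in (\ref{eq:sec}), this gives $|\langle h,(\mathcal I_\omega-\mathcal I_{\omega'})h'\rangle|\le C\delta\|h\|$ for all $h$. Hence $\mathcal I_\omega^{-1}e_i-h'=\mathcal I_\omega^{-1}(\mathcal I_{\omega'}-\mathcal I_\omega)h'$ has norm at most $C\delta$, and so
\begin{equation}
\|\psi_{t,\omega}-\psi_{t,\omega'}\|\le C\delta.\label{eq:psi}
\end{equation}

\emph{Step 3: linear expansion.} Consider one half of the series. Let $\tilde\omega$ be computed from the other half, and put $\delta=\|\tilde\omega-\omega_0\|$. By Theorem \ref{thm:cons} and A5, $\delta=O_P(n^{-1/(2+\nu)})=o_P(n^{-1/4})$. Define $\Delta$ as in Section S5 for the half under consideration. Then $\Delta=O_P(n^{-1/2})$.

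By (\ref{eq:grad}),
\[
\tilde\alpha-\alpha_0+\frac1r\sum_{t=1}^r\int\psi_{t,\tilde\omega}\,p_{t,\omega_0}=\frac1r\sum_{t=1}^r\int\psi_{t,\tilde\omega}\{p_{t,\omega_0}-p_{t,\tilde\omega}-\dot p_{t,\tilde\omega}(\omega_0-\tilde\omega)\}.
\]
The right side is $O(\delta^2)$, by Step 1, (\ref{eq:ftc}) and (\ref{eq:sec}).

Let $\chi_t=\psi_{t,\tilde\omega}-\psi_{t,\omega_0}$, and condition on $Y$ and on the other half. Then $\chi_t$ is fixed, and the $Z_t$s in the present half are independent with their conditional laws given $Y$. By (\ref{eq:psi}), the average of $\chi_t(Z_t)-\int\chi_tp_{t,\omega_0}$ over this half has conditional mean $O(\delta\Delta)$ and conditional variance $O\{(\delta^2+\delta\Delta)/n\}$. It is therefore $o_P(n^{-1/2})$. Adding the two halves,
\begin{equation}
\sqrt n(\hat\alpha-\alpha_0)=\frac1{\sqrt n}\sum_{t=1}^n\psi_t+o_P(1).\label{eq:al}
\end{equation}

\emph{Step 4: asymptotic normality.} By the Cram\'er--Wold device we may take $\psi_t$ to be scalar. By (\ref{eq:kts}), $|E(\psi_t\psi_s)|\le C\|\gamma_{s-t}\|_\infty$ for $t\ne s$. So the variance of the sum in (\ref{eq:al}) tends to $\Omega$. Put $m_t=E(\psi_t\mid Y)$ and $F=n^{-1/2}\sum_tm_t$. Since $E(m_tm_s)=E(\psi_t\psi_s)$ for $t\ne s$, the variance of $F$ also converges.

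Up to an additive constant, $m_t$ is the integral over $\mathcal X$ of a bounded function times $g_t$. For step parameters, its derivatives of order $j=1,2$ with respect to $Y_t$, in a direction $v$, are thus bounded by
\[
C|v|_\infty^j\sum_{m\in S}(1+m+\lambda)^2\lambda^me^{-\lambda}/m!\le C|v|_\infty^j,\qquad\lambda=\int\Lambda_t.
\]
The dual form of (\ref{eq:schur}) is $\sum_t|(A\xi)_t|_\infty^2\le B_n|\xi|^2$, and $B_n$ is bounded under A5. Hence $|\nabla_\xi F|\le C$ and $\|\nabla_\xi^2F\|_{\rm op}\le Cn^{-1/2}$.

By Chatterjee (2009, Theorem 2.2), the total variation distance between $F$ and the Normal law with the same mean and variance is at most
\[
\frac{2\sqrt5}{\var F}\,(E|\nabla_\xi F|^4)^{1/4}(E\|\nabla^2_\xi F\|_{\rm op}^4)^{1/4}\le\frac{C}{\sqrt n\,\var F}.
\]
This bound passes to continuous parameters by $L^2$ convergence and lower semicontinuity of the distance. So $F$ has a Normal limit, which is degenerate if $\var F\to0$.

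Given $Y$, the variables $\psi_t-m_t$ are independent, centered and bounded. Their conditional variances also have bounded gradients, so by (\ref{eq:poi}) the average of these variances converges in probability to a constant. By Lindeberg's theorem, the conditional characteristic function of $n^{-1/2}\sum_t(\psi_t-m_t)$ converges in probability to that of a fixed Normal law. Since $F$ is a function of $Y$, the two limits are independent. This proves asymptotic normality.

\emph{Step 5: the variance estimator.} Conditioning as in Step 3 gives $n^{-1}\sum_t|\hat\psi_t-\psi_t|=o_P(n^{-1/4})$. Since these variables are bounded, replacing $\hat\psi_t$ by $\psi_t$ changes $\hat\Omega$ by $o_P(1)$.

For each lag $k$, the entries of $n^{-1}\sum_t\psi_t\psi_{t+k}^T$ have variance at most $C/n$, uniformly in $k$. Indeed, given $Y$ each term is independent of all but at most two others, and (\ref{eq:poi}) bounds the variance of the conditional mean. The total random error over $|k|\le n^{1/4}$ is therefore $O_P(n^{-1/4})$. The mean tends to $\Omega$ by summability.

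\emph{Step 6: efficiency.} Under A6 the cycles of $r$ days are independent and identically distributed, and $\Omega_{ij}=\langle e_i,\mathcal I_{\omega_0}^{-1}e_j\rangle$. For $h$ in a dense subspace of $\mathcal H$, the line $\omega_0+sh$ stays in the model for small $|s|$. It is differentiable in quadratic mean by (\ref{eq:bd})--(\ref{eq:lip}), and the score of one cycle is $\sum_{t=1}^r(\dot p_{t,\omega_0}h/p_{t,\omega_0})(Z_t)$.

The components of $r^{-1}\sum_{t=1}^r\psi_t$ lie in the closure of these scores. By (\ref{eq:grad}), the covariance of this vector with the score of $h=(\mathbf a,H)$ is $\mathbf a$. It is therefore the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23), so (\ref{eq:al}) completes the proof. $\blacksquare$

\subsection*{S7\quad Proof of Theorem \ref{thm:two}}

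Let $f^v$ be the density (\ref{eq:dens}) of $X\cap[0,v]$. The density $p$ of $P^{(2)}_\vartheta$ is given by $p(\emptyset)=f^{24}(\emptyset)$, $p(u)=f^{24}(u)$, and $p(u,v)=f^v(u,v)$ for $u<v$. Put $g(v)=f^v(v)$. For $u\le v$,
\begin{equation}
f^v(u)=p(u)+\int_v^{24}p(u,w)\,dw,\qquad f^v(\emptyset)=1-\int_0^vg.\label{eq:first}
\end{equation}
On the region $[0,v]$, the ratio $\rho_1$ for the parameter $(\ell,\gamma)$ is $f^v(u)/f^v(\emptyset)$. By (\ref{eq:palm}), the same ratio for the parameter $(\ell+\gamma(\cdot,v),\gamma)$ is $p(u,v)/g(v)$. All these numerators and denominators are bounded above and away from zero, uniformly in $v$.

Let primes refer to $\vartheta'$, let $H=\gamma-\gamma'$, and put $e(v)=\iint_{[0,v]^2}H^2$. Apply (\ref{eq:c1}) on $[0,v]$ to each of the two parameters above and its primed version. The triangle inequality and (\ref{eq:first}) give
\[
\frac12\frac{de}{dv}=\int_0^vH(u,v)^2du\le C\Big\{e(v)+\|p-p'\|^2+|g(v)-g'(v)|^2+\int_0^v|p(u,v)-p'(u,v)|^2du\Big\},
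\]
with $C$ independent of $v$. By (\ref{eq:first}), $\|g-g'\|\le C\|p-p'\|$. Since $e(0)=0$, Gronwall's inequality yields $\|H\|\le C\|p-p'\|$. Inequality (\ref{eq:c1}) on $[0,24]$ then gives the same bound for $\|\ell-\ell'\|$. Finally, the densities are bounded, so $\|p-p'\|\le C\,d_H(P^{(2)}_\vartheta,P^{(2)}_{\vartheta'})$. $\blacksquare$

\end{document}
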